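# Sublimation growth with nonlocal radiation on the free boundary: global weak solutions and existence of state-constrained optimal controls

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 35R35, 49J20, 49Q15, 53E10, 80A22.

*Key words and phrases.* Nonlocal radiation interface conditions, Stefan problem, varifolds, topological changes, state constraints.

**Abstract**

We study a free boundary problem for crystal growth by sublimation in two and three dimensions. Inside a smooth chamber, the wall of a gas cavity moves by mean curvature and a bounded, temperature-dependent force. The wall exchanges latent heat and carries the nonlocal diffuse-gray radiation condition, so view factors and shadows are among the unknowns. For a continuous positive emissivity and equal heat capacities of the phases, we prove that weak solutions of Brakke type exist on every time interval. No smallness or convexity is assumed, and the topology may change. The main step is to show that the radiation operator is continuous along rectifiable walls of multiplicity at least one with bounded area ratios and bounded first variation. We also prove that the associated control problem with pointwise control and state constraints has a solution whenever it is feasible.

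## 1 Introduction

In the physical vapor transport method, a solid sublimates on the hot side of a cavity and is deposited as a crystal on the cold side [13]. Much of the heat crosses the cavity by radiation. Meyer, Philip and Tröltzsch [16] and Meyer and Yousept [17] optimized the temperature gradient in the gas for a cavity of fixed shape. The purpose of the process, however, is to change this shape. The growing crystal alters the view factors, these alter the temperature, and the temperature drives the growth. This paper treats the coupled process.

Let $\Omega$ be the apparatus, $\Gamma_0=\partial\Omega$, and let $U\Subset\Omega$ be the growth chamber. The gas occupies an unknown set $\Omega_g(t)\subset U$ with wall $\Gamma_r(t)=\partial\Omega_g(t)$. The rest $\Omega_s(t)$ of $\Omega$ is solid. For a heat source $u$, the temperature $y$ and the wall satisfy

$$
\text{(FB)}\quad\left\{\begin{aligned}
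\partial_ty-\operatorname{div}(\kappa_s\nabla y)&=u&&\text{in }\Omega_s(t),\\
\partial_ty-\operatorname{div}(\kappa_g\nabla y)&=0&&\text{in }\Omega_g(t),\\
\kappa_s(\partial_{n_g}y)_s-\kappa_g(\partial_{n_g}y)_g&=G(t)\sigma|y|^3y+\ell V&&\text{on }\Gamma_r(t),\\
V&=-H+g(t,x,y,|\Omega_g(t)|)&&\text{on }\Gamma_r(t)\cap U,\\
\kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y&=\varepsilon\sigma y_0^4&&\text{on }\Gamma_0.
\end{aligned}\right.
$$

Initial values are prescribed, and the free part of the wall meets $\partial U$ at a right angle. Here $n_g$ and $n_0$ are the outer normals of $\Omega_g(t)$ and $\Omega$, $V$ is the velocity in direction $n_g$, and $H=\operatorname{div}n_g$. Further, $\ell$ is the latent heat, $\varepsilon$ the emissivity, $\sigma$ the radiation constant, and $G(t)$ the diffuse-gray radiation operator of the current cavity.

The vapor is taken to be well mixed. A typical force is $g=c_1e^{-c_2/y}-p(|\Omega_g|)$, the difference of an Arrhenius sublimation rate (set to zero for $y\le0$) and a bounded deposition rate.

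Write $\chi_t$ for the characteristic function of $\Omega_g(t)$. Given a desired gradient $z$ and a desired final shape $\chi_d$, the control problem is

$$
\text{(P)}\qquad\text{minimize }J=\frac12\int_0^T\!\!\int_{\Omega_g(t)}|\nabla y-z|^2+\frac\beta2\int_0^T\!\!\int_\Omega u^2+\int_U|\chi_T-\chi_d|
$$

subject to (FB) and the constraints of [17], now imposed on moving sets:

$$
u_a\le u\le u_b\ \text{ in }\Omega,\qquad y_a\le y\le y_b\ \text{ in }\Omega_g(t),\qquad y\le y_{\max}\ \text{ in }\Omega_s(t).\tag{1.1}
$$

These inequalities are understood almost everywhere in space and time.

For fixed cavities, the theory of the state equation goes back to Tiihonen [27] and Laitinen and Tiihonen [14]. Druet [8] admitted nonsmooth walls and sources of low integrability. Druet et al. [9] treated state-constrained control of induction heating. Without radiation, Stefan problems with surface tension were solved locally by Chen and Reitich [6], and globally in weak form by Luckhaus [15], Almgren and Wang [2], Soner [26], and Mugnai and Röger [21]. Demattè and Velázquez [7] studied a one-dimensional Stefan problem with radiation in the bulk. To our knowledge, there is no existence theorem for a Stefan problem in which the view factor operator acts on the unknown interface.

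The difficulty is that $G$ is discontinuous for the convergences that perimeter bounds provide. A sheet of vanishing volume still casts a shadow. A perforated sheet may converge to a full one and yet transmit light. Fine cavities in a gray wall raise its effective emissivity. We show that a bound on the first variation removes the last two effects, provided that sheets of zero thickness are kept as part of the wall. This continuity result, Theorem 3.1, is the central new ingredient. A second difficulty is that our estimates bound $|y|^4$ on the wall only in $L^1$. We overcome it by using the dissipation caused by the radiative exchange itself.

Section 2 defines $G$ for rectifiable walls, and Section 3 proves its continuity. Section 4 treats the motion of the wall under a given force, largely by known methods. Section 5 deals with the heat equation. Under Assumption 1.1 below, we then prove global existence for (FB) in Theorem 6.1 and, if (P) is feasible, existence of an optimal control in Theorem 7.1. We do not claim uniqueness or optimality conditions, and we do not exclude sheets of zero thickness. Positivity of the temperature is proved for the solutions that satisfy (1.1).

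### 1.1 Assumptions and notation

Let $N\in\{2,3\}$ and $m=N-1$, and let $\alpha$ be the volume of the unit ball in $\mathbb R^m$. The time $T>0$ is arbitrary. We put $\Omega_T=(0,T)\times\Omega$ and $U_T=[0,T]\times\overline U$. Convergence of measures means weak-$*$ convergence, and $\mu(\eta)=\int\eta\,d\mu$. For $\chi\in BV(U)$, the gradient in $U$ is $\nabla\chi$, and the gradient in $\mathbb R^N$ of the extension by zero is $D\chi$. The letter $c$ denotes varying constants.

**Assumption 1.1**

- $(\mathcal A_1)$ $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, and $U\Subset\Omega$ is a smooth domain.
- $(\mathcal A_2)$ $\kappa_s,\kappa_g\in L^\infty(\Omega)$ have a positive lower bound. Moreover, $\varepsilon\in C(\overline\Omega)$, $0<\varepsilon_{\min}\le\varepsilon\le1$, $\sigma>0$ and $\ell\ge0$.
- $(\mathcal A_3)$ $g:U_T\times\mathbb R^2\to\mathbb R$ is bounded and continuous, and uniformly Lipschitz in its last two arguments.
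- $(\mathcal A_4)$ The exterior temperature $y_0\in L^\infty(\Gamma_0)$ and the initial temperature $y_{\rm in}\in H^1(\Omega)$ are bounded below by a constant $\vartheta>0$.
- $(\mathcal A_5)$ $\chi_0\in BV(U;\{0,1\})$, and $|\nabla\chi_0|(B_r(x))\le cr^m$ for all balls.
- $(\mathcal A_6)$ $\beta>0$, $z\in L^2(\Omega_T)^N$ and $\chi_d\in L^1(U)$. The bounds $0\le u_a\le u_b$ lie in $L^2(\Omega_T)$. The bounds $y_a,y_b,y_{\max}$ lie in $L^\infty(\Omega_T)$, and $y_a\ge\vartheta$.

Every Lipschitz cavity satisfies $(\mathcal A_5)$. We fix a smooth function $b$ that is negative exactly in $U$ and equals the signed distance near $\partial U$. A vector field $X$ is *tangential* if $X\cdot\nabla b=0$ on $\partial U$.

### 1.2 Some known results

A finite measure is *rectifiable* if it has the form $\nu=\theta\,\mathcal H^m\llcorner\Sigma$, with $\Sigma$ countably $m$-rectifiable and multiplicity $\theta>0$. The projection onto its approximate tangent plane is $P(x)$. A varifold $\mathbf V$ is a measure on pairs of points and such projections. Its spatial marginal is $\|\mathbf V\|$, and its first variation is $\delta\mathbf V(X)=\int P:DX\,d\mathbf V$, with total variation $\|\delta\mathbf V\|$. A rectifiable $\nu$ is identified with its image under $x\mapsto(x,P(x))$. We write

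$$\theta_*(\nu,x)=\liminf_{r\to0}\frac{\nu(B_r(x))}{\alpha r^m}.$$

**Theorem 1.1** (Allard [1]; see [25, §§17, 40, 42])

1. *If $\|\delta\nu\|(B_r(x))\le\Lambda\nu(B_r(x))$ for all $r>0$, then $e^{\Lambda r}r^{-m}\nu(B_r(x))$ is nondecreasing in $r$.*
2. *A varifold with finite first variation and $\theta_*(\|\mathbf V\|,\cdot)>0$ $\|\mathbf V\|$-almost everywhere is rectifiable.*
3. *Let $\nu_k\to\nu$ on $\overline U$, where the $\nu_k$ are rectifiable with multiplicity at least one and $\sup_k\|\delta\nu_k\|(\mathbb R^N)<\infty$. Then $\nu$ is rectifiable with multiplicity at least one, and $\nu_k\to\nu$ as varifolds. If the multiplicities of the $\nu_k$ are integers in $U$, so is that of $\nu$.*

Let $W(s)=18s^2(1-s)^2$, so that $\int_0^1\sqrt{2W}=1$. For functions $\varphi_\lambda$, $\lambda>0$, put

$$
e_\lambda=\frac\lambda2|\nabla\varphi_\lambda|^2+\frac{W(\varphi_\lambda)}\lambda,\qquad
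\xi_\lambda=\lambda|\nabla\varphi_\lambda|^2-e_\lambda,\qquad
w_\lambda=-\lambda\Delta\varphi_\lambda+\frac{W'(\varphi_\lambda)}\lambda .
$$

**Theorem 1.2** *Along a sequence $\lambda\to0$, let $\varphi_\lambda\in H^2(U)$ have zero normal derivative, let $\int_U(e_\lambda+w_\lambda^2/\lambda)$ be bounded, and let $e_\lambda dx\to\mu$.*

1. (Röger and Schätzle [22, Theorems 4.1, 5.1, Proposition 4.9]) *The measure $\mu\llcorner U$ is rectifiable with integer multiplicity, and $\xi_\lambda\to0$ in $L^1_{\rm loc}(U)$.*
2. (Chen [5, Theorem 3.6]) *The positive parts $\xi_\lambda^+$ tend to zero in $L^1(U)$.*

If a measure $\omega$ on $\overline\Omega$ satisfies $\omega(B_r(x))\le\Theta r^m$ for all balls, then $\int|w|\,d\omega\le c\Theta\|w\|_{W^{1,1}(\Omega)}$ for $w\in C^1(\overline\Omega)$; see Meyers and Ziemer [18]. Applying this to $|w|^p$ gives

$$
\int|w|^p\,d\omega\le c\Theta\|w\|_{L^{2p-2}(\Omega)}^{p-1}\|w\|_{H^1(\Omega)},\qquad 2\le p\le4.\tag{1.2}
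$$

This extends to $w\in H^1(\Omega)$. We always use the precise representative of $w$, which is defined $\mathcal H^m$-almost everywhere.

**Lemma 1.1**

1. *Let $Z$ be a finite vector measure on an open set, and suppose that $\operatorname{div}Z$ is a finite measure. Then the restriction of $Z$ to any $C^1$ hypersurface is tangent to that hypersurface.*
2. *Let $\Lambda_k\ge0$ be bounded in $L^1(0,T)$. For almost every $t$, the sequence $\Lambda_k(t)$ has a bounded subsequence. If measurable functions $d_k$ satisfy $d_k(t)\to0$ along every such subsequence, for almost every $t$, then $d_k\to0$ in measure.*

*Proof.* (1) Write the surface locally as $\{d=0\}$ with $\nabla d\ne0$. Test $\operatorname{div}Z$ with $r\zeta h(d/r)$, where $\zeta$ is a test function, $h\in C_c^1(\mathbb R)$ and $h'(0)=1$. As $r\to0$ we get $\int_{\{d=0\}}\zeta\nabla d\cdot dZ=0$.

(2) The first claim is Fatou's lemma. For the second, $d_k1_{\{\Lambda_k\le\Lambda\}}\to0$ almost everywhere, and $|\{\Lambda_k>\Lambda\}|\le c/\Lambda$. □

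## 2 Radiation in a rectifiable cavity

**Definition 2.1** A *cavity* is a pair $(\chi,\nu)$, where $\chi\in BV(U;\{0,1\})$, the measure $\nu=\theta\,\mathcal H^m\llcorner\Sigma$ on $\overline U$ is rectifiable with $\theta\ge1$, and $|D\chi|\le\nu$.

The wall $\Sigma$ may have gas on both sides. A *face* is a pair $a=(x,n)$ of a point $x\in\Sigma$ and one of its two unit normals. It is a *gas face* if $\chi$ has approximate limit one at $x$ from the side into which $n$ points. Let $\Gamma$ be the set of gas faces, with the measure $ds$ induced by $\mathcal H^m$. The spatial marginal of $ds$ is at most $2\nu$.

We describe visibility by chords, as in integral geometry [23]. Oriented lines $L=\xi+\mathbb Re$, with $e\in S^m$ and $\xi\perp e$, carry the measure $dL=\alpha^{-1}d\xi\,de$. We consider only the lines that meet $\overline U$; they have finite measure. Almost every line misses a given $\mathcal H^m$-null set, and the area formula gives

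$$
\int\sum_{x\in\Sigma\cap L}F(x,e)\,dL=\frac1\alpha\int_\Sigma\int_{S^m}F(x,e)\,|e\cdot n|\,de\,d\mathcal H^m.\tag{2.1}
$$

Thus almost every line meets $\Sigma$ transversally in finitely many points. By the slicing theorem [3, Theorem 3.108], $\chi$ is constant on each complementary interval of almost every line, and this constant is the one-sided approximate limit of $\chi$ at the endpoints. We call the intervals on which $\chi=1$ *chords*.

It follows that almost every ray that leaves a gas face $a=(x,n)$ in a direction $e$ with $e\cdot n>0$ traverses a chord and ends at a gas face $a'=(x',n')$. We put $\tau=|x'-x|$. Lambert's law is the probability measure $\gamma_a(de)=\alpha^{-1}(e\cdot n)^+de$. We define the *chord measure* $\Pi$ by

$$
\int F\,d\Pi=\int_\Gamma\int F(a,e,a')\,\gamma_a(de)\,ds=\int\sum_{\text{chords of }L}F(a,e,a')\,dL,\tag{2.2}
$$

where the second equality follows from (2.1). The last expression shows that $\Pi$ is invariant under the reversal $(a,e,a')\mapsto(a',-e,a)$.

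**Definition 2.2** The view factor operator, the radiation operator and the radiation form of a cavity are

$$
Kf(a)=\int f(a')\,\gamma_a(de),\qquad G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon,\qquad q(f,\phi)=\int_\Gamma\phi\,Gf\,ds.
$$

For a piecewise smooth wall, the substitution $e\mapsto x'$ turns $K$ into the usual integral operator with visibility factor. Hence $G$ is the operator used in [14, 17]. It does not depend on the multiplicity $\theta$.

**Lemma 2.1** *The operator $K$ is a contraction on $L^p(\Gamma)$ for $1\le p\le\infty$, and $G$ is well defined. There is a symmetric measure $\mathcal E\ge0$ on $\overline U\times\overline U$, with marginals at most $2\nu$, such that*

$$
q(f,\phi)=\frac12\int\big(f(x)-f(x')\big)\big(\phi(x)-\phi(x')\big)\,d\mathcal E\tag{2.3}
$$

*for $f\in L^p(\nu)$ and $\phi\in L^{p'}(\nu)$. In particular, $|q(f,\phi)|\le4\|f\|_{L^p(\nu)}\|\phi\|_{L^{p'}(\nu)}$.*

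*Proof.* By (2.2), $K$ is a symmetric Markov kernel, and hence a contraction. So $I-(1-\varepsilon)K$ has an inverse of norm at most $1/\varepsilon_{\min}$. The *radiosity* $R$ is the solution of $R=\varepsilon f+(1-\varepsilon)KR$. It satisfies

$$
Gf=R-KR=\varepsilon f-Ef,\qquad E=\sum_{j\ge0}\varepsilon K\big((1-\varepsilon)K\big)^j\varepsilon .
$$

The kernel $E$ is nonnegative and symmetric. Since $f=1$ gives $R=1$, we have $E1=\varepsilon$. Let $\mathcal E$ be the spatial marginal of $E(a,da')\,ds(a)$. □

## 3 Continuity of the radiation operator

Throughout this section, $(\chi_k,\nu_k)$ are cavities such that, for some constant $\Theta$ and all balls,

$$
\nu_k(B_r(x))\le\Theta r^m,\qquad\|\delta\nu_k\|(\mathbb R^N)\le\Theta,\qquad\chi_k\to\chi\text{ in }L^1(U),\qquad\nu_k\to\nu.\tag{3.1}
$$

By Theorem 1.1, $(\chi,\nu)$ is a cavity and $\nu_k\to\nu$ as varifolds. Objects belonging to the $k$-th cavity carry the index $k$.

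We first select good points on the walls. Choose continuous matrix fields $P^i$ with $\int|P-P^i|\,d\nu<4^{-i}$. Then $P^i\to P$ $\nu$-almost everywhere. Choose $k_i$ such that $\int|P_k-P^i|\,d\nu_k<4^{-i}$ for $k\ge k_i$.

For $\Lambda\ge1$, let $A_k^\Lambda$ be the set of $x\in\Sigma_k$ at which $\nu_k$ has density $\theta_k(x)$ and at which, for all $r>0$ and all $i$ with $k_i\le k$,

$$
\begin{gathered}
\|\delta\nu_k\|(B_r(x))\le\Lambda\nu_k(B_r(x)),\qquad|P_k(x)-P^i(x)|\le\Lambda2^{-i},\\
\int_{B_r(x)}|P_k-P^i|\,d\nu_k\le\Lambda2^{-i}\nu_k(B_r(x)).
\end{gathered}\tag{3.2}
$$

On this set $1\le\theta_k\le\Theta/\alpha$. The Besicovitch maximal inequality and Chebyshev's inequality give

$$
\nu_k(\Sigma_k\setminus A_k^\Lambda)\le c/\Lambda.\tag{3.3}
$$

The next lemma limits the number of good points that can lie above one another. It is a sequential form of the multilayer monotonicity of Allard [1, 6.2] and Brakke [4, 5.3]; compare [12, Lemma 4.4].

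**Lemma 3.1** *Fix $\Lambda$. For $k$ in a subsequence, let $x_k^1,\dots,x_k^M\in A_k^\Lambda$ be distinct points that converge to $x_0$. Then $P_0=\lim_iP^i(x_0)$ exists, it has the form $I-n_0\otimes n_0$, and $P_k(x_k^j)\to P_0$ for every $j$. If, for some $c_0>0$,*

$$
|(x_k^j-x_k^l)\cdot n_0|\ge c_0|x_k^j-x_k^l|\quad\text{for all }j,l\text{ and all large }k,\tag{3.4}
$$

*then $\limsup_k\sum_j\theta_k(x_k^j)\le\theta_*(\nu,x_0)$.*

*Proof.* By (3.2), every accumulation point of $P_k(x_k^j)$ lies within $\Lambda2^{-i}$ of $P^i(x_0)$ for all $i$. This proves the first assertion.

We may assume $\theta_k(x_k^j)\to\theta^j$. Let $d_k$ be the diameter of the set of the $M$ points. We claim that

$$
\liminf_k\frac{\nu_k(B_{r_k}(x_k^1))}{\alpha r_k^m}\ge\sum_j\theta^j\qquad\text{whenever }r_k\to0\text{ and }d_k/r_k\to0.\tag{3.5}
$$

We use induction on $M$, and we may pass to subsequences. For $M=1$ the claim follows from Theorem 1.1(1).

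Let $M>1$, and rescale by $x\mapsto(x-x_k^1)/d_k$. By (3.1), a subsequence of the rescaled measures converges locally to a measure $\nu_\infty$. On each ball $B_R$, their first variations are at most $\Lambda\Theta R^md_k$. By the last inequality in (3.2), the rescaled integral of $|P_k-P_0|$ over $B_R$ has upper limit at most $2\Lambda2^{-i}\Theta R^m$ for every $i$, so it tends to zero. Therefore $\int P_0\nabla\zeta\,d\nu_\infty=0$ for all test functions $\zeta$. This means that $\nu_\infty$ is the product of Lebesgue measure on $n_0^\perp$ and a measure $\varrho$ on the normal line.

We may assume that the rescaled points converge. Their limits are not all equal, and by (3.4) different limits have different heights. Let $I$ be the set of indices with a given limit $\xi$. The induction hypothesis, with radii $rd_k$, gives

$$
\alpha r^m\sum_{j\in I}\theta^j\le\nu_\infty(\overline B_r(\xi))\le\alpha r^m\varrho\big([\xi\cdot n_0-r,\ \xi\cdot n_0+r]\big)\quad\text{for all }r>0.
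$$

So $\varrho$ has atoms of total mass at least $\sum_j\theta^j$, and

$$\liminf_{R\to\infty}\frac{\nu_\infty(B_R)}{\alpha R^m}\ge\sum_j\theta^j.$$

Monotonicity between the radii $Rd_k$ and $r_k$ yields (3.5).

Finally, take $r_k=\sqrt{d_k}+1/k$ and use monotonicity between $r_k$ and a fixed $r$. This gives $e^{\Lambda r}\nu(\overline B_r(x_0))\ge\alpha r^m\sum_j\theta^j$. Let $r\to0$. □

We call a line $L$ *regular* if it has the following properties:

- it meets $\Sigma$ transversally in finitely many points;
- at these points $\theta_*(\nu,\cdot)=\theta$ and $P^i\to P$;
- at all its other points $\theta_*(\nu,\cdot)=0$.

The pointwise conditions fail only on an $\mathcal H^m$-null set, so almost every line is regular. The *slice* of $\nu$ is the atomic measure

$$
\nu^L(F)=\sum_{x\in\Sigma\cap L}\theta(x)F(x,P(x)).
$$

The following lemma shows that the walls $\Sigma_k$ do not become transparent in the limit. A related count of sheets appears in White [28].

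**Lemma 3.2** *For every continuous $F$, we have $\int|\nu_k^L(F)-\nu^L(F)|\,dL\to0$.*

*Proof.* We may assume $F\ge0$. Let $\nu_k^{L,\Lambda}$ be the part of $\nu_k^L$ that comes from points of $A_k^\Lambda$ with $|e\cdot n|\ge1/\Lambda$. By (2.1) and (3.3), the remaining part has mass at most $c/\Lambda$ after integration over $L$.

First, $\limsup_k\sup_L\nu_k^{L,\Lambda}(1)<\infty$. Otherwise, for any $M$ and along a subsequence, we could find $M$ of the points counted on a line $L_k$ that converge to a single point. They satisfy (3.4), so Lemma 3.1 would give $M\le\Theta/\alpha$ for every $M$.

Second, $\limsup_k\nu_k^{L,\Lambda}(F)\le\nu^L(F)$ for every regular $L$. To see this, choose a subsequence that realizes the upper limit, along which the number of atoms is constant and the atoms converge. Apply Lemma 3.1 to each group of atoms with a common limit $x_0$. It shows that $\theta_*(\nu,x_0)\ge1$, so $x_0\in\Sigma$. It also shows that the planes converge to $P(x_0)$ and that the limiting mass of the group is at most $\theta(x_0)$.

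By dominated convergence, and then letting $\Lambda\to\infty$,

$$\int\big(\nu_k^L(F)-\nu^L(F)\big)^+dL\to0.$$

On the other hand, (2.1) and varifold convergence give

$$\int\nu_k^L(F)\,dL=2\int F(x,P_k)\,d\nu_k\to\int\nu^L(F)\,dL.$$

Together these prove the lemma. □

Sheets that merge in the limit are joined by short chords. We show next that, asymptotically, a face emits either only long chords or only short ones. Radiation from the cavity is therefore not trapped between merging sheets, and the emissivity does not change in the limit.

**Lemma 3.3** *Along a subsequence there are positive numbers $\tau_k\to0$ such that, with $p_k(a)=\gamma_a(\{e:\tau>\tau_k\})$ for $a\in\Gamma_k$,*

$$
\text{(i)}\ \ \Pi_k\llcorner\{\tau>\tau_k\}\to\Pi,\qquad\qquad\text{(ii)}\ \ \int_{\Gamma_k}p_k(1-p_k)\,ds\to0.
$$

*Proof.* (i) Choose a subsequence such that $\nu_k^L\to\nu^L$ and $\chi_k\to\chi$ in $L^1(L)$ for almost every $L$. All atoms have mass at least one. Hence the sets of atoms of $\nu_k^L$ converge to that of $\nu^L$ in the Hausdorff distance.

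Consequently, each chord of the limit on $L$ is the limit of exactly one chord of the $k$-th cavity, and the two end faces converge. The other chords are bounded in number, and their lengths tend to zero. The number of chords is at most $\nu_k^L(1)$, which is uniformly integrable in $L$ by Lemma 3.2. By (2.2) and Vitali's theorem, $\Pi_k(F)\to\Pi(F)$ for all continuous $F$ that vanish on $\{\tau=0\}$.

Thus $\Pi_k\llcorner\{\tau>r\}\to\Pi\llcorner\{\tau>r\}$ for all but countably many $r>0$. Since $\Pi(\tau=0)=0$, a diagonal choice gives (i).

(ii) Consider triples $(a,e,\tilde e)$ with the measure $\gamma_a(de)\gamma_a(d\tilde e)\,ds$. Denote the two lines by $L,\tilde L$ and the two chord lengths by $\tau,\tilde\tau$. The integral in (ii) is the measure of the set $\{\tau\le\tau_k<\tilde\tau\}$.

Fix $\eta>0$. By (i), there is $r>0$ such that the triples with $\tau_k<\tilde\tau\le r$ have measure less than $\eta$ for large $k$. We discard them.

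By the theorems of Egorov and Lusin, there is a compact set $\mathcal L$ of regular lines, with complement of arbitrarily small measure, on which $L\mapsto\nu^L$ is continuous and $\nu_k^L\to\nu^L$ uniformly. The lines that meet $\Sigma_k\setminus A_k^\Lambda$ have measure at most $c/\Lambda$. For any set $\mathcal B$ of lines, the triples with $L\in\mathcal B$ or $\tilde L\in\mathcal B$ have measure at most $2\int_{\mathcal B}\nu_k^L(1)\,dL$. By uniform integrability, we can therefore fix $\mathcal L$ and $\Lambda$ such that, outside a further set of measure $\eta$, both lines lie in $\mathcal L$ and meet $\Sigma_k$ only in $A_k^\Lambda$.

It suffices to show that no triple remains for large $k$. Otherwise there are remaining triples $((x_k,n_k),e_k,\tilde e_k)$ that converge along a subsequence to $((x_0,n_0),e,\tilde e)$. Their lines $L_k,\tilde L_k$ converge to lines $L,\tilde L\in\mathcal L$, and

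$$\nu_k^{L_k}\to\nu^L,\qquad\nu_k^{\tilde L_k}\to\nu^{\tilde L}.$$

So $(x_0,I-n_0\otimes n_0)$ is an atom of both limit slices. Regularity gives $e\cdot n_0>0$ and $\tilde e\cdot n_0>0$.

Consider the points of $\Sigma_k\cap\tilde L_k$ in a small fixed ball about $x_0$. They converge to $x_0$, their total multiplicity tends to $\theta(x_0)$, and we may assume that their number is constant. Since $\tilde\tau>r$, they all have the form $x_k-s\tilde e_k$ with $s\ge0$. Add to them the endpoint $x_k+s_ke_k$ of the short chord, where $0<s_k\le\tau_k$.

Up to sign, the difference of any two of these points is a nonnegative combination of $e_k$ and $\tilde e_k$. Hence (3.4) holds. Lemma 3.1 now gives $\theta(x_0)+1\le\theta(x_0)$, a contradiction. □

**Theorem 3.1 (Continuity of the radiation operator)** *Let $\varepsilon$ be as in $(\mathcal A_2)$, and let the cavities $(\chi_k,\nu_k)$ satisfy (3.1). Then*

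$$q_k(f,\phi)\to q(f,\phi)\qquad\text{for all }f,\phi\in C(\overline U).$$

*Proof.* Lemma 3.3 applies to every subsequence, so it suffices to argue along the subsequence it provides. Call a chord long if $\tau>\tau_k$, and short otherwise. Part (i) implies that $p_k\,ds$ on $\Gamma_k$ converges to $ds$ on $\Gamma$.

Let $R$ be the radiosity of $f$ in the limit cavity, and fix $\eta>0$. Choose continuous functions $\tilde R(a)$ on $\overline U\times S^m$ and $F(a,e)$ on $\overline U\times S^m\times S^m$ with

$$
\|R-\tilde R\|_{L^1(\Gamma)}<\eta,\qquad\int|\tilde R(a')-F(a,e)|\,d\Pi<\eta.
$$

The second choice is possible because, $\Pi$-almost everywhere, $a'$ is a function of $(a,e)$. The function $\bar F(a)=\int F(a,e)\,\gamma_a(de)$ is continuous, and $\|\bar F-KR\|_{L^1(\Gamma)}\le2\eta$.

On $\Gamma_k$ define $\tilde R_k=p_k\tilde R+(1-p_k)f$. We claim that

$$
K_k\tilde R_k=p_k\bar F+(1-p_k)f+r_k,\qquad\limsup_k\|r_k\|_{L^1(\Gamma_k)}\le\eta.\tag{3.6}
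$$

By reversal invariance,

$$
\int_{\rm long}(1-p_k(a'))\,d\Pi_k=\int_{\rm short}p_k(a')\,d\Pi_k=\int_{\Gamma_k}p_k(1-p_k)\,ds\to0.
$$

Up to errors that vanish in $L^1(\Pi_k)$, we may thus replace $\tilde R_k(a')$ by $\tilde R(a')$ on long chords and by $f(x')$ on short chords. On short chords, $f(x')-f(x)\to0$ uniformly. On long chords, replacing $\tilde R(a')$ by $F(a,e)$ costs at most $\eta$ in the limit, by Lemma 3.3(i). Finally,

$$
\Big|\int_{\rm long}F\,d\gamma_a-p_k\bar F\Big|=\Big|\int(1_{\rm long}-p_k)F\,d\gamma_a\Big|\le2\|F\|_\infty\,p_k(1-p_k).
$$

This proves (3.6). It follows that

$$
\tilde R_k-(1-\varepsilon)K_k\tilde R_k-\varepsilon f=p_k\big(\tilde R-(1-\varepsilon)\bar F-\varepsilon f\big)-(1-\varepsilon)r_k.
$$

The bracket is continuous, and its norm in $L^1(\Gamma)$ is at most $3\eta$. Hence the radiosity $R_k$ of $f$ in the $k$-th cavity satisfies

$$\limsup_k\|R_k-\tilde R_k\|_{L^1(\Gamma_k)}\le4\eta/\varepsilon_{\min}.$$

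By (3.6), $G_kf=(I-K_k)R_k$ differs from $p_k(\tilde R-\bar F)$ by at most $c\eta$ in $L^1(\Gamma_k)$ for large $k$. Moreover,

$$
\int_{\Gamma_k}\phi\,p_k(\tilde R-\bar F)\,ds\to\int_\Gamma\phi\,(\tilde R-\bar F)\,ds,
$$

and the limit lies within $3\eta\|\phi\|_\infty$ of $q(f,\phi)$. Let $\eta\to0$. □

**Remark 3.1** The bound on the first variation cannot be replaced by varifold convergence. In a planar chamber filled with gas, place two parallel rows of dashes at distance $1/k$. Let their periods be $1/k$ and $1/k^2$, and let each cover half of a segment. As varifolds they converge to the full segment with multiplicity one. Yet, in the limit, a quarter of the rays that reach the segment pass through it.

## 4 Motion of the wall under a given force

We use Brakke's formulation [4], together with a velocity field as in [21].

**Definition 4.1** Let $f$ be a bounded Borel function on $U_T$. A *flow with force $f$* is a triple $(\chi,\mu,v)$ with the following properties.

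**(F1)** The function $\chi\in C([0,T];L^1(U;\{0,1\}))$ has initial value $\chi_0$. The measure $\mu=\mu_t\,dt$ is given by a measurable family of measures on $\overline U$ of bounded mass. We have $|\nabla\chi_t|\le\mu_t$ for all $t$, with equality for $t=0$. For almost every $t$, the measure $\mu_t$ is rectifiable, with integer multiplicity in $U$. The field $v\in L^2(\mu)^N$ satisfies $Pv=0$.

Write $\nabla\chi_t=-\mathbf n\,\mu_t$. Then $|\mathbf n|\le1$, $P\mathbf n=0$, and $\mathbf n=0$ on $\partial U$.

**(F2)** $\partial_t\chi=v\cdot\mathbf n\,\mu$ in $(0,T)\times U$.

**(F3)** For almost every $t$ and all tangential $X\in C^1(\overline U)^N$,

$$\int P:DX+(v-f\mathbf n)\cdot X\,d\mu_t=0.$$

**(F4)** For all $0\le t_1\le t_2\le T$ and $0\le\eta\in C^1(U_T)$,

$$
\mu_{t_2}(\eta)-\mu_{t_1}(\eta)\le\int_{t_1}^{t_2}\!\!\int\partial_t\eta+v\cdot\nabla\eta-\eta|v|^2+\eta f\,v\cdot\mathbf n\;d\mu_t\,dt.
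$$

Suppose that $\mu_t=|\nabla\chi_t|$ is the area measure of a smoothly moving surface. Then (F2) says that $v=Vn_g$, and (F3) says that $V=-H+f$ with orthogonal contact. In this case (F4) holds with equality.

For any flow we put

$$\nu_t=\mu_t+\mathcal H^m\llcorner\partial U.$$

Then $(\chi_t,\nu_t)$ is a cavity for almost every $t$. The next lemma provides the bounds required in (3.1). It rests on Huisken's monotonicity formula [11]; see [10, 19] for related estimates at a boundary.

**Lemma 4.1** *There is a constant $c$, depending only on $U$, $T$, $\chi_0$ and $\sup|f|$, such that every flow satisfies*

$$
\int|v|^2d\mu\le c,\qquad\mu_t(B_r(x))\le cr^m,\qquad\|\delta\mu_t\|(\mathbb R^N)\le c\big(1+\|v\|_{L^2(\mu_t)}\big).
$$

*The second bound holds for all $t$ and all balls, and the third for almost every $t$.*

*Proof.* Taking $\eta=1$ in (F4) and using Gronwall's lemma bounds $\mu_t(\overline U)$ and $\int|v|^2d\mu$.

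*First variation.* Let $h$ be smooth and nondecreasing, with $h=0$ on $(-\infty,-1]$ and $h(0)=1$. Put $h_r=h(b/r)$. Inserting $(1-h_r)\nabla b$ in (F3) gives

$$\int r^{-1}h'(b/r)|P\nabla b|^2d\mu_t\le c\big(1+\|v\|_{L^2(\mu_t)}\big).$$

For an arbitrary $X\in C^1(\overline U)^N$, put $\zeta=X\cdot\nabla b$. The field $X-\zeta h_r\nabla b$ is tangential, so (F3) controls its contribution to $\delta\mu_t(X)$. For the remaining part,

$$
P:D(\zeta h_r\nabla b)=\zeta r^{-1}h'(b/r)|P\nabla b|^2+\zeta h_r\,P:D^2b+h_r\nabla\zeta\cdot P\nabla b.
$$

The integral of the last term tends to zero as $r\to0$, because $P\nabla b=0$ $\mu_t$-almost everywhere on $\partial U$. The other terms give the third bound.

*Area ratios.* Fix $t_0$, $x_0\in\overline U$ and $r\le1$. Put

$$s=t_0+r^2-t,\qquad\xi=|x-x_0|,\qquad\rho=(4\pi s)^{-m/2}e^{-\xi^2/4s}.$$

With $\nabla^\perp=(I-P)\nabla$, Huisken's identity reads

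$$\partial_t\rho+P:D^2\rho+|\nabla^\perp\rho|^2/\rho=0.$$

Let $Y$ be a field such that $\nabla\rho+Y$ is tangential. Add (F3) with $X=\nabla\rho+Y$ to (F4) with $\eta=\rho$. With $v'=v-\nabla^\perp\rho/\rho$, the integrand becomes

$$
-\rho|v'|^2+\rho f\mathbf n\cdot v'+P:DY+(v'+\nabla^\perp\rho/\rho-f\mathbf n)\cdot Y.
$$

Young's inequality gives

$$
\mu_{t_2}(\rho)\le\mu_{t_1}(\rho)+c\int_{t_1}^{t_2}\mu_t(\rho+\mathcal R)\,dt,\qquad\mathcal R=|DY|+\frac{|Y|(|\nabla\rho|+|Y|)}\rho.\tag{4.1}
$$

If $x_0\in\partial U$, take

$$Y=\frac{\rho}{2s}\big((x-x_0)\cdot\nabla b-b\big)\nabla b.$$

The bracket is $O(\xi^2)$, and its gradient is $O(\xi)$. Hence

$$\mathcal R\le c\rho\,(\xi/s+\xi^3/s^2)\le cs^{-3/4}\rho+c,$$

as one sees by treating $\xi\le s^{5/12}$ and $\xi>s^{5/12}$ separately. By $(\mathcal A_5)$, $\mu_0(\rho)\le c$. Gronwall's lemma gives $\mu_{t_0}(\rho)\le c$, and thus $\mu_{t_0}(B_r(x_0))\le cr^m$. Larger radii are covered by the mass bound.

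Now let $d=\operatorname{dist}(x_0,\partial U)>0$. For radii at least $d/2$, the bound follows from the boundary case. For $r<d/2$, take $Y=(\zeta-1)\nabla\rho$, where $\zeta$ is a cutoff function between $B_{d/2}(x_0)$ and $B_d(x_0)$. Then $\mathcal R\le c\,\xi^{-m-2}1_{\{\xi\ge d/2\}}$, so the bound for large radii yields

$$\mu_t(\mathcal R)\le cd^{-2}.\tag{4.2}$$

Start at $t_1=(t_0-d^2)^+$. There $\mu_{t_1}(\rho)\le c$, either by $(\mathcal A_5)$ or because $s\ge d^2$. Now (4.1) gives $\mu_{t_0}(\rho)\le c$. □

We say that flows $(\chi^k,\mu^k,v_k)$ *converge* to $(\chi,\mu,v)$ if $\chi^k\to\chi$ in $C([0,T];L^1(U))$, $\mu_t^k\to\mu_t$ for every $t$, and $v_k\mu^k\to v\mu$.

**Lemma 4.2** *Every sequence of flows with uniformly bounded forces $f_k$ has a convergent subsequence. If a bounded Borel function $f$ satisfies*

$$
\inf_{\bar f\in C(U_T)}\Big(\|f-\bar f\|_{L^2(\mu)}+\limsup_k\|f_k-\bar f\|_{L^2(\mu^k)}\Big)=0\tag{4.3}
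$$

*along this subsequence, then the limit is a flow with force $f$.*

*Proof.* *Step 1: compactness.* For bounded Borel functions $\zeta$ we have

$$
|\nabla\chi_t^k|\le\mu_t^k,\qquad\int|\zeta|\,d|\partial_t\chi^k|\le c\|\zeta\|_{L^2(\mu^k)}.\tag{4.4}
$$

So $\chi^k$ is bounded in $BV(U)$ uniformly in time, and in $C^{1/2}([0,T];L^1(U))$. The Arzelà–Ascoli theorem applies. By (F4), the functions $t\mapsto\mu_t^k(\eta)$ have uniformly bounded variation for each $0\le\eta\in C^1(\overline U)$. Helly's theorem gives $\mu_t^k\to\mu_t$ for all $t$ along a subsequence.

By the $L^2$ bound, we may assume $v_k\mu^k\to v\mu$ with $v\in L^2(\mu)^N$. The integrals of $\eta|v|^2$ over time intervals are lower semicontinuous under this convergence. Passing to the limit in (4.4) gives $|\nabla\chi_t|\le\mu_t$ and $\partial_t\chi=h\mu$ for some $h\in L^2(\mu)$.

*Step 2: rectifiability.* Put $\Lambda_k(t)=\int|v_k|^2d\mu_t^k$. Along every subsequence on which $\Lambda_k(t)$ is bounded, Lemma 4.1 allows us to apply Theorem 1.1(3) to $\nu_t^k$. It shows that $\mu_t$ is rectifiable, with integer multiplicity in $U$, and that $\mu_t^k\to\mu_t$ as varifolds. By Lemma 1.1(2), the varifolds converge after integration in time.

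*Step 3: passage to the limit.* Let $\bar P$ be a continuous matrix field. Since $P_kv_k=0$,

$$
\int|\bar Pv|\,d\mu\le\liminf_k\int|(\bar P-P_k)v_k|\,d\mu^k\le c\|\bar P-P\|_{L^2(\mu)}.
$$

Letting $\bar P\to P$ gives $Pv=0$.

Integrate (F3) against a smooth function of time. The force terms in (F3) and (F4) are $\int f_kX\cdot d\nabla\chi^k$ and $\int\eta f_k\,d\partial_t\chi^k$. By (4.3) and (4.4), we may replace $f_k$ and $f$ by one smooth function $\bar f$, with arbitrarily small error. The resulting terms converge, as integration by parts shows; no term on $\partial U$ arises because $X$ is tangential. The other terms are covered by Steps 1 and 2. We obtain (F3), and (F4) with $h$ in place of $v\cdot\mathbf n$.

*Step 4: the transport equation.* For $\eta\in C_c^1((0,T)\times U)$, insert $\|\eta\|_\infty\pm\eta$ in the inequality just obtained. This gives

$$\Big|\int\partial_t\eta+v\cdot\nabla\eta\,d\mu\Big|\le c\|\eta\|_\infty.$$

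So Lemma 1.1(1) applies to the space-time measure $(1,v)\mu$. The space-time gradient of $\chi$ is absolutely continuous with respect to $\mu$. It is concentrated on countably many $C^1$ hypersurfaces and is normal to them. Hence $\partial_t\chi+v\cdot\nabla\chi=0$. This is (F2), and (F4) follows. □

In the interior of $U$, the next construction is essentially that of Mugnai and Röger [21]. We need it up to the boundary, since $\partial U$ is part of the radiating wall.

**Lemma 4.3** *For every $f\in C(U_T)$ there is a flow with force $f$. If $f$ is afterwards extended continuously to a longer time interval, the flow constructed here can be extended as well.*

*Proof.* By [20], there are $\varphi_\lambda^0\in H^1(U;[0,1])$ with $\varphi_\lambda^0\to\chi_0$ in $L^1$ and $e_\lambda dx\to|\nabla\chi_0|$ on $\overline U$. With these initial values and a homogeneous Neumann condition, solve

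$$
\lambda\partial_t\varphi_\lambda=-w_\lambda+6f\varphi_\lambda(1-\varphi_\lambda).
$$

The solution takes values in $[0,1]$ and lies in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$. Put

$$
\psi_\lambda=3\varphi_\lambda^2-2\varphi_\lambda^3,\qquad\tilde\mu^\lambda_t=\lambda|\nabla\varphi_\lambda|^2dx,\qquad v_\lambda=-\frac{\partial_t\varphi_\lambda\nabla\varphi_\lambda}{|\nabla\varphi_\lambda|^2},
$$

with $v_\lambda=0$ where $\nabla\varphi_\lambda=0$. Let $\mathbf V_t^\lambda$ be the varifold with weight $\tilde\mu_t^\lambda$ and projections $P_\lambda$ onto $\nabla\varphi_\lambda^\perp$. The stress tensor

$$S_\lambda=e_\lambda I-\lambda\nabla\varphi_\lambda\otimes\nabla\varphi_\lambda=\lambda|\nabla\varphi_\lambda|^2P_\lambda-\xi_\lambda I$$

has divergence $w_\lambda\nabla\varphi_\lambda$. Integration by parts gives

$$
\int_US_\lambda:DX+\int v_\lambda\cdot X\,d\tilde\mu_t^\lambda+\int_UfX\cdot\nabla\psi_\lambda=\int_{\partial U}e_\lambda\,X\cdot\nabla b,\tag{4.5}
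$$

$$
\frac d{dt}\int_U\eta e_\lambda=\int_U\big(e_\lambda\partial_t\eta-\eta\lambda|\partial_t\varphi_\lambda|^2+\eta f\partial_t\psi_\lambda\big)+\int v_\lambda\cdot\nabla\eta\,d\tilde\mu_t^\lambda.\tag{4.6}
$$

We also have

$$
|\nabla\psi_\lambda|\le e_\lambda,\qquad|\partial_t\psi_\lambda|^2\le2e_\lambda\,\lambda|\partial_t\varphi_\lambda|^2,\qquad|v_\lambda|^2\tilde\mu_t^\lambda\le\lambda|\partial_t\varphi_\lambda|^2dx.
$$

Taking $\eta=1$ bounds $\sup_t\int e_\lambda$ and $\iint\lambda|\partial_t\varphi_\lambda|^2$. Hence $\Lambda_\lambda(t)=\int_Uw_\lambda^2/\lambda$ is bounded in $L^1(0,T)$. The pair $(\psi_\lambda,e_\lambda dx)$ satisfies (4.4). As in Step 1 above, a subsequence satisfies $\psi_\lambda\to\chi$ in $C([0,T];L^1)$ and $e_\lambda(t)dx\to\mu_t$ for all $t$. The energy bound shows that $\chi$ takes values in $\{0,1\}$.

We replace Step 2 by the following argument. Fix $t$ and a subsequence on which $\Lambda_\lambda(t)$ is bounded. Then $\operatorname{div}S_\lambda$ is bounded in $L^1(U)$. The choice $X=\nabla b$ in (4.5) bounds $\int_{\partial U}e_\lambda$. Consequently,

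$$\Big|\int_US_\lambda:DX\Big|\le c\|X\|_\infty\quad\text{for all }X.$$

Let $\mathbf V$ be the limit of $\mathbf V_t^\lambda$ along a further subsequence. Let $B$ be the corresponding limit of $\lambda\nabla\varphi_\lambda\otimes\nabla\varphi_\lambda\,dx$, so that $B\ge0$ and $\operatorname{tr}B=\|\mathbf V\|$. The divergence of $\mu_tI-B$ is a finite measure on $\mathbb R^N$. By Lemma 1.1(1),

$$\mu_t=\nabla b\cdot B\nabla b\le\|\mathbf V\|\quad\text{on }\partial U.$$

In $U$ we have $\mu_t=\|\mathbf V\|$ by Theorem 1.2(1). Thus $\lim\int_U\xi_\lambda\ge0$, and Theorem 1.2(2) gives $\xi_\lambda\to0$ in $L^1(U)$.

It follows that $\|\mathbf V\|=\mu_t$ and that $\mathbf V$ has finite first variation. The sum of $\mathbf V$ and the varifold of $\partial U$ has lower density at least one almost everywhere. By Theorem 1.1(2) this sum is rectifiable, and hence so is $\mathbf V$. So $\mathbf V$ is the varifold of $\mu_t$, whichever subsequence was chosen.

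By Lemma 1.1(2), $\xi_\lambda\to0$ in $L^1(U_T)$, and the varifolds converge after integration in time. In particular $\tilde\mu^\lambda\to\mu$, and we may assume $v_\lambda\tilde\mu^\lambda\to v\mu$. Steps 3 and 4 now apply, with (4.5) and (4.6) in place of (F3) and (F4).

To extend the flow, continue the functions $\varphi_\lambda$ and pass to a further subsequence. □

## 5 The heat equation in a moving cavity

Fix a flow, and let $q_t$ be the radiation form of $(\chi_t,\nu_t)$. Put

$$\kappa=\chi\kappa_g+(1-\chi)\kappa_s,\qquad\omega_t=\nu_t+\mathcal H^m\llcorner\Gamma_0,\qquad\omega=\omega_t\,dt.$$

Let $\mathcal V=L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. Since $N\le3$, this space embeds in $L^{10/3}(\Omega_T)$. Lemma 4.1 and (1.2) give

$$
\|w\|_{L^2(\omega_t)}^2\le c\|w\|_{L^2(\Omega)}\|w\|_{H^1(\Omega)},\qquad\|w\|_{L^{8/3}(\omega)}\le c\|w\|_{\mathcal V}.\tag{5.1}
$$

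By Theorem 3.1, the radiation form is continuous on each class of cavities with a fixed bound $\Theta$. Hence $q_t$, applied to continuous functions, is measurable in $t$. Approximation extends this to the functions used below.

Let $[s]_M$ be the truncation of $s$ to $[-M,M]$, with $[s]_\infty=s$. Put $\Phi_M(s)=|[s]_M|^3[s]_M$ and $\Psi(s)=|s|s$.

**Definition 5.1** Let $k\in\mathbb N\cup\{\infty\}$ and $u\in L^2(\Omega_T)$. A function $y\in L^2(0,T;H^1(\Omega))$ with $\Phi_k(y)\in L^1(\omega)$ *solves* $(\mathrm H_k)$ if, for almost every $t$ and all $\phi\in C^1(\overline\Omega)$,

$$
\begin{aligned}
\int_\Omega(y(t)-y_{\rm in})\phi+\int_0^t\Big[&\int_\Omega\kappa\nabla y\cdot\nabla\phi+\sigma q_{t'}(\Phi_k(y),\phi)+\int_{\Gamma_0}\varepsilon\sigma(\Phi_k(y)-y_0^4)\phi\\
&+\ell\int\phi\,v\cdot\mathbf n\,d\mu_{t'}-\int_\Omega(1-\chi)u\phi\Big]dt'=0.
\end{aligned}\tag{5.2}
$$

By (5.1) and bounded approximation, all $\phi\in H^1(\Omega)\cap L^\infty(\Omega)$ are admissible. By (F2), the time integral of the latent heat term equals $\ell\int_U(\chi_t-\chi_0)\phi$.

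**Lemma 5.1** *For finite $k$, problem $(\mathrm H_k)$ has exactly one solution. It belongs to $C([0,T];L^2(\Omega))$.*

*Proof.* By (5.1), the terms that do not involve $y$ lie in $L^2(0,T;H^1(\Omega)^*)$. The function $\Phi_k$ is Lipschitz. By Lemma 2.1 and (5.1), the spatial operator is therefore Lipschitz from $H^1(\Omega)$ to its dual. It becomes strongly monotone after a multiple of the identity is added, uniformly in $t$. After multiplication of $y$ by an exponential in time, the theorem on monotone evolution equations [29, Theorem 30.A] applies. □

**Lemma 5.2** *Every solution of $(\mathrm H_k)$, $k\le\infty$, satisfies*

$$
\|y\|_{L^\infty(0,T;L^3)}+\|y\|_{L^2(0,T;H^1)}+\|y\|_{L^4(\omega)}\le c.\tag{5.3}
$$

*For finite $M$ with $1\le M\le k$ and all $\phi\in C(\overline\Omega)$ with $|\phi|\le1$, it also satisfies*

$$
\int_0^T\big|q_t(\Phi_k(y)-\Phi_M(y),\phi)\big|\,dt+\int_0^T\!\!\int_{\Gamma_0}|\Phi_k(y)-\Phi_M(y)|\le\frac cM.\tag{5.4}
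$$

*The constant depends only on the data in Assumption 1.1 and on bounds for $\sup|f|$ and $\|u\|_{L^2(\Omega_T)}$.*

*Proof.* We first show that $h(y)$ is an admissible test function if $h$ is bounded and Lipschitz. Let $\hat h$ be a primitive of $h$. Extend $y$ by $y_{\rm in}$ to negative times, and put $y_r(t)=r^{-1}\int_{t-r}^ty$. Take the difference of (5.2) at the times $t$ and $(t-r)^+$, insert $\phi=h(y_r(t))/r$, and integrate in $t$.

The time averages of $h(y_r)$ that arise are uniformly bounded. As $r\to0$, they converge to $h(y)$ in $L^2(H^1)$, and hence in $L^2(\omega)$. So, for almost every $t$,

$$
\int_\Omega\hat h(y(t))-\int_\Omega\hat h(y_{\rm in})+\int_0^t\big[\cdots\big]_{\phi=h(y)}\,dt'=0,\tag{5.5}
$$

with the bracket from (5.2). If $h$ is nondecreasing, the term containing $q$ is nonnegative by (2.3).

Take $h(s)=\Psi([s]_M)$ and $\hat h(0)=0$, where for now $M$ is any positive number. Put $w=|[y]_M|^{3/2}$. Then

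$$
\tfrac13w^2\le\hat h(y)\le\tfrac13|y|^3,\qquad\nabla y\cdot\nabla h(y)=\tfrac89|\nabla w|^2,\qquad|h(y)|=w^{4/3}.
$$

The functions $v$, $u$ and $y_0^4$ are bounded in their respective $L^2$ spaces. Therefore (5.5) and (5.1) give

$$
\|w\|_{\mathcal V}^2+\int_0^Tq_t(\Phi_k(y),h(y))\,dt+\int_0^T\!\!\int_{\Gamma_0}\Phi_k(y)h(y)\le c+c\|w\|_{\mathcal V}^{4/3}.
$$

Absorb the last term and let $M\to\infty$. We obtain the first and third bounds in (5.3), and also

$$
\int_0^T\!\!\int\Delta\Phi_k\,\Delta\Psi\,d\mathcal E_t\,dt+\int_0^T\!\!\int_{\Gamma_0}\Phi_k(y)\Psi(y)\le c.\tag{5.6}
$$

Here $\Delta$ denotes the difference of the values at $y(t,x)$ and $y(t,x')$. The choice $h(s)=[s]_M$ then gives the second bound in (5.3).

For (5.4), let $M\le k$ and $s=\max(|y(t,x)|,|y(t,x')|)$. The quantity $|\Delta(\Phi_k-\Phi_M)|$ vanishes if $s\le M$, and it never exceeds $|\Delta\Phi_k|$. If $|\Delta\Psi|\ge M$, then $|\Delta\Phi_k|\le M^{-1}\Delta\Phi_k\Delta\Psi$. If $|\Delta\Psi|<M<s$, then

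$$|\Delta\Phi_k|\le2s^2|\Delta\Psi|\le2s^4/M.$$

In all cases,

$$|\Delta(\Phi_k-\Phi_M)|\le M^{-1}\big(\Delta\Phi_k\,\Delta\Psi+2s^4\big).$$

Now (2.3), (5.3) and (5.6) bound the first term in (5.4). For the second, use $|\Phi_k-\Phi_M|\le M^{-2}\Phi_k\Psi$. □

## 6 Global weak solutions of (FB)

**Definition 6.1** A *weak solution* of (FB) is a quadruple $(y,\chi,\mu,v)$ such that $(\chi,\mu,v)$ is a flow with force

$$f(t,x)=g\big(t,x,y(t,x),\|\chi_t\|_{L^1}\big)$$

and $y$ solves $(\mathrm H_\infty)$ for this flow.

The radiation in this definition is that of the actual wall at time $t$, with the prescribed emissivity. No effective coefficient or defect measure enters the heat equation. A solid sheet of zero thickness within the gas is opaque and radiates from both sides.

**Lemma 6.1** *Let $u_k\rightharpoonup u$ in $L^2(\Omega_T)$. Let $(\chi^k,\mu^k,v_k)$ be flows with forces $f_k$ bounded by $\sup|g|$. Suppose that each $y_k$ solves $(\mathrm H_k)$, or that each $y_k$ solves $(\mathrm H_\infty)$, for the $k$-th flow and the source $u_k$. Then, along a subsequence, the flows converge to some $(\chi,\mu,v)$, and*

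$$y_k\rightharpoonup y\text{ in }L^2(0,T;H^1(\Omega)),\qquad y_k\to y\text{ in }L^2(\Omega_T).$$

*Suppose further that $f_k=g(t,x,\hat y_k,m_k(t))$, where $\hat y_k$ is bounded in $L^2(0,T;H^1(\Omega))$, $\hat y_k\to y$ in $L^2(\Omega_T)$, and $m_k(t)\to\|\chi_t\|_{L^1}$ uniformly. Then $(y,\chi,\mu,v)$ is a weak solution with source $u$.*

*Proof.* By (5.2) and (5.3), $\partial_ty_k$ is bounded in $L^1(0,T;H^2(\Omega)^*)$. The first assertion follows from Lemma 4.2 and the Aubin–Lions–Simon theorem [24, Corollary 4]. The area ratio bound passes to $\mu_t$, so (5.1) also holds for the limit.

Let $0<\eta<1$, and choose a smooth $\bar y$ with $\|y-\bar y\|_{L^2(H^1)}\le\eta^2$. The first inequality in (5.1) gives

$$
\|y-\bar y\|_{L^2(\omega)}+\limsup_k\Big(\|y_k-\bar y\|_{L^2(\omega^k)}+\|\hat y_k-\bar y\|_{L^2(\omega^k)}\Big)\le c\eta.\tag{6.1}
$$

With $\bar f=g(t,x,\bar y,\|\chi_t\|_{L^1})$, this verifies (4.3). So the limit is a flow with the force required in Definition 6.1. Moreover, (6.1) shows that $\int|\Phi_M(y_k)|\,d\omega^k\to\int|\Phi_M(y)|\,d\omega$ for each finite $M$. Hence $y\in L^4(\omega)$.

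It remains to pass to the limit in (5.2). The linear terms converge because $\chi^k\to\chi$ strongly; here we write the latent heat term as $\ell\int(\chi_t^k-\chi_0)\phi$.

In the radiation term, first replace the nonlinearity by $\Phi_M$. By (5.4), the error is at most $c/M$, uniformly in $k\ge M$. Next, replace $y_k$ by $\bar y$. By (6.1) and Lemma 2.1, the error is at most $c_M\eta$ in the limit. What remains is $q_t^k(\Phi_M(\bar y(t)),\phi)$.

This quantity is uniformly bounded. By Lemma 4.1 and Theorem 3.1, it tends to $q_t(\Phi_M(\bar y(t)),\phi)$ along every subsequence on which $\int|v_k|^2d\mu_t^k$ is bounded. By Lemma 1.1(2), it converges in $L^1(0,T)$. Now let $\eta\to0$ and then $M\to\infty$, using $y\in L^4(\omega)$. The term on $\Gamma_0$ is treated by the same two replacements. □

**Theorem 6.1 (Global existence for (FB))** *Let $N\in\{2,3\}$, and let $(\mathcal A_1)$–$(\mathcal A_5)$ hold. For every $T>0$ and every $u\in L^2(\Omega_T)$, problem (FB) has a weak solution on $[0,T]$.*

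*Moreover, if $u_k\rightharpoonup u$ in $L^2(\Omega_T)$, then any sequence of weak solutions with sources $u_k$ has a subsequence that converges, as in Lemma 6.1, to a weak solution with source $u$.*

*Proof.* The second assertion is Lemma 6.1 with $\hat y_k=y_k$ and $m_k(t)=\|\chi_t^k\|_{L^1}$.

For existence, let $\mathcal S_k$ denote extension to $\mathbb R^N$ followed by mollification at scale $1/k$. These operators are uniformly bounded on $L^2(\Omega)$ and on $H^1(\Omega)$. They converge strongly to the identity, and each maps $L^2(\Omega)$ continuously into $C(\overline\Omega)$.

We construct a flow and a solution $y_k$ of $(\mathrm H_k)$ with the delayed force

$$
f_k=g(t,x,\hat y_k,m_k),\qquad\hat y_k(t)=\mathcal S_ky_k(t-1/k),\qquad m_k(t)=\|\chi^k_{t-1/k}\|_{L^1}.
$$

For $t\le0$ we set $y_k=y_{\rm in}$ and $\chi^k=\chi_0$. Suppose that the flow and $y_k$ are known up to time $j/k$. Then $f_k$ is known and continuous up to time $(j+1)/k$. Lemma 4.3 extends the flow to that time, and Lemma 5.1 then extends $y_k$. Finitely many steps reach $T$.

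Choose a subsequence as in the first part of Lemma 6.1. The functions $\hat y_k$ are bounded in $L^2(0,T;H^1(\Omega))$. By continuity of translations, $\hat y_k\to y$ in $L^2(\Omega_T)$. Also $m_k(t)\to\|\chi_t\|_{L^1}$ uniformly. The second part of Lemma 6.1 shows that the limit is a weak solution. □

For a regular initial wall, the partial regularity theory of Kasai and Tonegawa [12] applies on an initial time interval.

**Corollary 6.1** *Suppose in addition that $|\nabla\chi_0|$ is the area measure of a relatively closed $C^1$ hypersurface in $U$. Let $U'\Subset U$ be open and $0<\varsigma<1$. There is $T'>0$ such that, for every weak solution and almost every $t<T'$, the measure $\mu_t$ has multiplicity one in $U'$. Its support in $U'$ is then a $C^{1,\varsigma}$ hypersurface outside a closed $\mathcal H^m$-null set.*

*Proof.* For $x_0\in U'$, estimates (4.1) and (4.2) give

$$\mu_{t_0}(\rho)\le e^{ct_0}\big(\mu_0(\rho)+ct_0\big),$$

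where $c$ now depends on $U'$. Let $r\to0$. At a point with an approximate tangent plane, the left side tends to the multiplicity. The limit of the right side is at most $1+o(1)$ as $t_0\to0$, uniformly in $x_0$. Since the multiplicity is an integer, it equals one for small $t_0$.

By [12, Theorem 3.2], the asserted regularity holds for unit density flows with bounded area ratios that satisfy Brakke's inequality with a bounded transport term. The area ratios are bounded by Lemma 4.1. Conditions (F3) and (F4) give Brakke's inequality with transport term $f\mathbf n$. □

## 7 Existence of optimal controls for (P)

A source $u$ together with a corresponding weak solution is *feasible* if (1.1) holds. In (P) we minimize over all feasible pairs.

**Theorem 7.1 (Existence of optimal controls for (P))** *Let $N\in\{2,3\}$, let Assumption 1.1 hold, and suppose that there is a feasible pair. Then (P) has a global minimizer. Every feasible temperature satisfies*

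$$\vartheta\le y\le\max(y_b,y_{\max})\quad\text{a.e. in }\Omega_T.$$

*Proof.* Take a minimizing sequence. Its controls are bounded in $L^2(\Omega_T)$. Along a subsequence, $u_k\rightharpoonup u$, and by Theorem 6.1 the states converge to a weak solution with source $u$.

The control constraints are weakly closed. The state constraints can be written as

$$\chi^k(y_k-y_a)\ge0,\qquad\chi^k(y_b-y_k)\ge0,\qquad(1-\chi^k)(y_{\max}-y_k)\ge0.$$

They pass to the limit because $\chi^k$ and $y_k$ converge strongly. Furthermore, $\chi^k(\nabla y_k-z)\rightharpoonup\chi(\nabla y-z)$ in $L^2(\Omega_T)^N$, and $\chi_T^k\to\chi_T$ in $L^1(U)$. So $J$ is lower semicontinuous along the sequence, and the limit is optimal.

The upper bound on a feasible temperature follows directly from (1.1). For the lower bound, use (5.5) with

$$h(s)=-\min\big((\vartheta-s)^+,1\big)$$

and the primitive $\hat h\ge0$ that vanishes exactly on $[\vartheta,\infty)$. Since $y\ge y_a\ge\vartheta$ in the gas, $h(y)$ vanishes there. The gas has density $1/2$ on its reduced boundary, so the precise representative of $h(y)$ vanishes $|\nabla\chi_t|$-almost everywhere. Hence the latent heat term is zero.

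All other terms in the bracket are nonnegative, because $h$ is nondecreasing and nonpositive, $u\ge0$ and $y_0\ge\vartheta$. Since $\hat h(y_{\rm in})=0$, it follows that $\hat h(y)=0$. Thus $y\ge\vartheta$. □
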